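\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Diam}{Diam}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}

\title{On the variance bound for spherical Monte Carlo simulations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multivariate normal probabilities can be estimated by averaging over a randomly rotated set of unit vectors. Teng, Kang and Fuh choose this set by means of an upper bound for the variance, which they prove by estimating and summing pairwise covariances. This note proves their bound at full strength in a few lines, with no covariances. The hypothesis confines the estimator to an interval $[0,c]$, so its second moment is at most $c$ times its mean, and this is exactly their inequality. The argument also identifies the case of equality and applies to estimators that include the radial integral.
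\end{abstract}

\begin{keyword}
spherical Monte Carlo \sep variance bound \sep random rotation \sep minimal distance.
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Probit models, multiple comparisons and risk management all call for the probability that a normal vector falls in a given region, cf. \cite{GB2009}. One way to simulate such a probability is to separate the vector into a radius and a direction, and to average over a randomly rotated finite set $V$ of directions, cf. \cite{Deak1980} and \cite{MG1997}.

The choice of $V$ was studied by \cite{TKF}. Their main result, Theorem 2.2.1, bounds the variance in terms of the cardinality and the minimal distance of $V$, and leads them to the kissing number problem.\footnote{Theorem numbers and comments on proofs refer to the preprint arXiv:1309.3386. The text of the journal version was not available for comparison.} Their proof, the only earlier one we know, computes the variance for a small region, bounds the covariance for two small regions, and sums over a partition. \cite{Teng2017} applied the method to risk measures. In another direction, \cite{Kazhdan2015} gave a representation-theoretic derivation of an exact series for the variance of rotation-invariant sampling patterns.

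In this note, we deduce the bound of \cite{TKF} from the range and the mean of the estimator alone. The device is that $0\leq Y\leq c$ implies $Y^2\leq cY$. It is classical, and gives the case $a=0$ of the inequality $\Var(Y)\leq (c-E[Y])(E[Y]-a)$ for $a\leq Y\leq c$, commonly named after \cite{BD2000}. A bound of the same form for an importance sampler appears in \citet[Theorem 1]{OMC2019}. Our contribution is the observation that this one step proves the whole theorem.

\S \ref{sec:bound} states the theorem and some consequences of the argument. \S \ref{sec:examples} gives two examples, and \S \ref{sec:conclusion} summarizes. The proof of the main theorem is in Appendix A, and uses only \S \ref{sub:pf}. The supplementary statements are proved in Appendix B.

\section{The variance bound}
\label{sec:bound}

We fix notation in \S \ref{sub:pf}, state the main theorem in \S \ref{sub:si}, and bring in the radius in \S \ref{sub:ri}.

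\subsection{Problem formulation}
\label{sub:pf}

Let $\pi$ be the uniform probability measure on the unit sphere $S^{d-1}\subset\R^d$. A {\it region} is a measurable set, and $I_\A$ is the indicator function of $\A$. For a finite set $V\subset S^{d-1}$ with at least two points, write $d_{\min}(V)$ for the least Euclidean distance between distinct points of $V$. Write $\Diam(\A)$ for the Euclidean diameter of $\A$.

Let $T$ be a random matrix whose law is the Haar probability measure on the orthogonal group $O(d)$. Since $QT$ has the same law as $T$ for each $Q\in O(d)$, the law of $Tv$ is $O(d)$-invariant for each unit vector $v$. The only such probability measure on $S^{d-1}$ is $\pi$, cf. \citet[Chapter 3]{Mattila1995}. Hence, for a region $\A\subset S^{d-1}$, the estimator
\begin{equation}
\label{eq:g}
g^V_\A(T)=\frac{1}{|V|}\sum_{v\in V}I_\A(Tv)=\frac{|\A\cap TV|}{|V|}
\qquad\text{satisfies}\qquad
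E[g^V_\A(T)]=\pi(\A).
\end{equation}

\subsection{Variance reduction on the spherical integral}
\label{sub:si}

The inequality below is Theorem 2.2.1 of \cite{TKF}. They take $\A$ to be the disjoint union of the $\A_i$, whereas here any cover will do.

\begin{theorem}
\label{thm:main}
Suppose that a region $\A\subset S^{d-1}$ is covered by sets $\A_1,\ldots,\A_N$, each of diameter less than $d_{\min}(V)$. Then
\begin{equation}
\label{eq:main}
\Var(g^V_\A(T))\leq \pi(\A)-\pi^2(\A)+\left(\frac{N}{|V|}-1\right)\pi(\A).
\end{equation}
Equality holds if and only if $|\A\cap TV|\in\{0,N\}$ almost surely.
\end{theorem}

See Appendix A for the proof.

The original argument rests on the estimate
\[
E[g^V_{\A_i}(T)\,g^V_{\A_j}(T)]\leq \frac{1}{|V|}\min\{\pi(\A_i),\pi(\A_j)\}.
\]
The preprint derives it by bounding each of $|V|^2$ joint probabilities separately, which as written does not yield the factor $1/|V|$. The estimate is nevertheless true, because each factor on the left is at most $1/|V|$. Our proof applies such a pointwise bound once, to the whole region. The one-piece variance formula, the covariance estimate and the summation over pairs then become unnecessary.

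The cover serves only to limit the number of points that can land in $\A$ together. We may therefore work directly with
\[
M(V,\A)=\max_{Q\in O(d)}|\A\cap QV|.
\]

\begin{corollary}
\label{cor:M}
For every region $\A\subset S^{d-1}$, inequality \eqref{eq:main} holds with $M(V,\A)$ in place of $N$. Moreover, $M(V,\A)\leq\min\{N,|V|\}$ for every cover as in Theorem \ref{thm:main}.
\end{corollary}

\subsection{Variance reduction on the radial integral}
\label{sub:ri}

Theorem \ref{thm:main} concerns regions of the sphere. Now let $\B\subset\R^d$ be a Borel set, and put $p_\B=P\{Z\in\B\}$ for a standard normal vector $Z$. Recall that $Z$ has the law of $ru$, where $r\sim\chi(d)$ and $u\sim\pi$ are independent. For a fixed unit vector $u$, set $f_\B(u)=P\{ru\in\B\}$. \cite{TKF} estimate $p_\B$ by
\[
\hat p^V=\frac{1}{|V|}\sum_{v\in V}I_\B(r_vTv)
\qquad\text{and}\qquad
\hat p^V_*=\frac{1}{|V|}\sum_{v\in V}f_\B(Tv),
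\]
where the radii $r_v\sim\chi(d)$ are independent of each other and of $T$. When $V=-V$, their antithetic estimator $\hat p^V_{AT}$ is given by the formula for $\hat p^V$, with one independent radius $r_v=r_{-v}$ for each antipodal pair.

\begin{corollary}
\label{cor:radial}
Suppose that a region $\A\subset S^{d-1}$ contains $z/\|z\|$ for every nonzero $z\in\B$, and put $c=M(V,\A)/|V|$. If $Y$ is $\hat p^V$, $\hat p^V_*$ or (when $V=-V$) $\hat p^V_{AT}$, then
\[
\Var(Y)\leq c\,p_\B-p_\B^2\leq c\,p_\B(1-p_\B).
\]
\end{corollary}

Thus each of these estimators has at most $c$ times the variance of the crude estimator $I_\B(Z)$. For completeness, we also record the other theorem of \cite{TKF}, their Theorem 2.3.1. The proof we give for it is their comparison, written with second moments.

\begin{theorem}
\label{thm:at}
If $V=-V$ and $\B\cap(-\B)=\emptyset$, then $\Var(\hat p^V_{AT})\leq\Var(\hat p^V)$.
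\end{theorem}

See Appendix B for the proofs of the two corollaries and of Theorem \ref{thm:at}.

\section{Examples}
\label{sec:examples}

The first example shows that \eqref{eq:main} is attained. The second shows that $M(V,\A)$ can be much smaller than every admissible $N$.

\subsection{A case of equality}

Let $V\subset S^1$ be the vertex set of a regular $n$-gon, and fix $1\leq N\leq n$ and $0<\theta<1$. Let $\A$ be the union of $N$ arcs of measure $\theta/n$, centred at distinct vertices. These arcs are disjoint, and each has diameter less than $d_{\min}(V)$. Rotations through multiples of $1/n$ of a turn preserve $TV$ and carry any one of the arcs to any other. So $TV$ meets either all of the arcs or none, and equality holds in \eqref{eq:main}.

Here $\pi(\A)=\theta N/n$ takes every value in $(0,N/n)$. Hence, for $N\leq|V|$, no bound depending only on $N$, $|V|$ and $\pi(\A)$ improves on \eqref{eq:main}.

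\subsection{A high-dimensional case}

Let $d\geq4$ and $V=\{\pm e_1,\ldots,\pm e_d\}$, so that $d_{\min}(V)=\sqrt2$, and let $\A=\{u\in S^{d-1}:u_1>1/2\}$. For $Q\in O(d)$, at most one of $\pm Qe_i$ lies in $\A$, and the squares of the first coordinates of $Qe_1,\ldots,Qe_d$ sum to one. Hence $M(V,\A)\leq3$.

On the other hand, $\A$ contains the $(d-2)$-sphere $\{u\in S^{d-1}:u_1=1/\sqrt2\}$, whose opposite points are at distance $\sqrt2$. The Lyusternik--Shnirel'man theorem states that if $m+1$ closed sets cover $S^m$, then one of them contains an antipodal pair, cf. \citet[Theorem 2.1.1]{Matousek2003}. Since taking closures preserves diameters, every admissible cover of $\A$ has $N\geq d$. The bound \eqref{eq:main} is therefore at least $\frac12\pi(\A)-\pi^2(\A)$, while Corollary \ref{cor:M} gives
\[
\Var(g^V_\A(T))\leq\frac{3}{2d}\,\pi(\A)-\pi^2(\A).
\]

\section{Conclusion}
\label{sec:conclusion}

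The variance bound of \cite{TKF} follows from two facts: the estimator is unbiased, and at most $N$ of the rotated points can lie in the region. No other information about the joint law of the points is needed, which is why the same proof covers the estimators with a radial part.

\appendix

\section{Proof of Theorem \ref{thm:main}}

Write $g=g^V_\A(T)$. Since $T$ is an isometry, distinct points of $TV$ are at distance at least $d_{\min}(V)>\Diam(\A_i)$, so each $\A_i$ contains at most one of them. Hence $0\leq g\leq N/|V|$, and so $g^2\leq (N/|V|)\,g$. Taking expectations and using \eqref{eq:g},
\[
\Var(g)=E[g^2]-\pi^2(\A)\leq\frac{N}{|V|}\,\pi(\A)-\pi^2(\A),
\]
which is \eqref{eq:main}. Equality holds exactly when the nonnegative variable $g\,(N/|V|-g)$ vanishes almost surely, that is, when $|\A\cap TV|\in\{0,N\}$ almost surely. \qed

\section{Proofs of the supplementary statements}

\begin{proof}[Proof of Corollary \ref{cor:M}]
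By definition, $0\leq g^V_\A(T)\leq M(V,\A)/|V|$, so the calculation in Appendix A applies with $M(V,\A)$ in place of $N$. For every $Q\in O(d)$, the set $QV$ has $|V|$ points, at most one of which lies in each $\A_i$. This gives the second assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:radial}]
In each estimator, the summand indexed by $v$ lies in $[0,1]$, has mean $p_\B$, and vanishes unless $Tv\in\A$. Hence $0\leq Y\leq c$ and $E[Y]=p_\B$, so $E[Y^2]\leq c\,p_\B$. The second inequality holds because $c\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:at}]
Both estimators have mean $p_\B$, and both second moments have the form
\[
\frac{1}{|V|^2}\sum_{v,w\in V}E[I_\B(r_vTv)\,I_\B(r_wTw)].
\]
If $w\neq-v$, the law of $(r_v,r_w,T)$ is the same for the two estimators, so the corresponding terms agree. If $w=-v$, the term is nonnegative for $\hat p^V$. It is zero for $\hat p^V_{AT}$, because $I_\B(z)I_\B(-z)=0$ for all $z$.
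\end{proof}

\end{document}
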